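\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\Y}{\mathcal{Y}_M}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\score}{\operatorname{sc}}
\newcommand{\alg}{\texttt{Dyadic-StaGS}}

\title{The Minimax Regret of Budget-Constrained\\ Dynamic Colonel Blotto Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with $B$ troops in total plays $T$ rounds of a Colonel Blotto game on $n$ battlefields against an unknown mixed strategy, and sees only its total reward in each round. Leon and Etesami bounded the regret in this game by $\tilde O(T^{1/6}\sqrt{nB/\lambda^*})$, where $\lambda^*$ is an eigenvalue of an exploration matrix and the per-round cap $m$ is a constant multiple of $B/T$. General results on combinatorial bandits improve this to $\tilde O(\sqrt{\min\{n,m\}\,nB})$. We give a polynomial-time algorithm with regret $\tilde O(\sqrt{nB})$ for every cap. We then show that, for $n\ge8$ and every $m\ge B/T$, the minimax expected regret equals $\min\{T,B,\sqrt{nB},(nT)^{2/3}\}$ up to logarithmic factors. The main tool is a blockwise elliptical potential inequality. It exploits the fact that large deployments involve many unknown parameters but can be made on only a few battlefields at once.
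\end{abstract}

\noindent\textbf{Keywords:} Colonel Blotto game, bandits with knapsacks, combinatorial bandits, minimax regret

\section{Introduction}

In the Colonel Blotto game (CBG), which goes back to Borel \cite{borel}, two players divide troops among weighted battlefields, and each battlefield goes to the player who sends more. It is a standard model of competition for markets, votes and security targets.

Consider a firm that spends an annual advertising budget week by week in several regions. It does not know how its rival advertises, and it observes only total weekly sales. Money spent on finding out what works is no longer available for exploiting it. Leon and Etesami \cite{LE} formalized this situation as the budget-constrained dynamic CBG. Their learner has $B$ troops for $T$ rounds on $n$ battlefields and uses at most $m=cB/T$ troops per round, for a constant $c$. Their main theorem states that, with probability $1-O(\delta T)$, the regret is
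\begin{equation}\label{eq:LE}
O\Big(T^{1/6}\sqrt{(nB/\lambda^*)\ln(T/\delta)}\Big),
\end{equation}
where $\lambda^*$ is the smallest nonzero eigenvalue of the second-moment matrix of an exploration distribution. Their running time is $O(n^2m^4T)$.

This paper determines the best possible regret in this model up to logarithmic factors. Existing methods already remove the factor $T^{1/6}$. The remaining difficulty is the dependence on $n$, $m$ and $c$. The mean reward has about $nm$ parameters, and the logarithm of the number of allocations is about $\min\{n,m\}$. General bandit bounds pay for the product of these two numbers. We show that the second is unnecessary, and that $m$ can be replaced by the average budget $B/T$.

\subsection{Related Work}

Vu, Loiseau and Silva \cite{VLS} treated the repeated CBG as a path planning bandit. Leon and Etesami \cite{LE} added the total budget through the reduction \texttt{LagrangeBwK} \cite{ISSS} for bandits with knapsacks \cite{BKS}. Kontogiannis et al.\ \cite{KPFMP} developed fast kernelized learning algorithms for the CBG. Resource allocation with separate feedback from each task is studied in \cite{ZJ,BCCC}.

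The reduction of \cite{ISSS} accepts any adversarial bandit algorithm with a high-probability guarantee, at a cost that grows with $c$. For a set $\mathcal S$ of actions in dimension $d$, Zimmert and Lattimore \cite{ZL} obtain $\tilde O(\sqrt{dT\ln|\mathcal S|})$ by keeping a weight for every action. Maiti et al.\ \cite{MFJRF} obtain $\tilde O(\sqrt{ET\ln|\mathcal S|})$ in polynomial time for paths in a directed acyclic graph with $E$ edges. In the CBG, $d=O(nm)$ and $E=O(nm^2)$. Table~\ref{tab} lists the resulting bounds, which are the best we know how to extract from earlier work. The rate $\tilde\Theta(\sqrt{nmT})$ is known for adversarial $m$-set bandits \cite{BCC}, which correspond to at most one troop per battlefield and no total budget.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Method & Regret & Cap & Time\\
\midrule
\cite{LE} & $T^{1/6}\sqrt{nB/\lambda^*}$ & $c=O(1)$ & $O(n^2m^4T)$\\
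\cite{MFJRF} inside \cite{ISSS} & $\sqrt{m\min\{n,m\}}\,\sqrt{nB}$ & $c=O(1)$ & polynomial\\
\cite{ZL} inside \cite{ISSS} & $\sqrt{\min\{n,m\}}\,\sqrt{nB}$ & $c=O(1)$ & exponential as stated\\
Theorem~\ref{thm:main} & $\sqrt{nB}$ & any & $O(n^2m^2T)$\\
\bottomrule
\end{tabular}
\caption{Expected regret in the dynamic CBG, without logarithmic factors.}\label{tab}
\end{table}

Our sampling rule is the Staged Gaussian Sampling (StaGS) of Gopalan \cite{Gop}, who proved that it has expected regret $O(d\sqrt T)$ in linear bandits without budgets. The convex potential and the Gaussian comparison that we use also appear in his analysis. In the CBG, $d\sqrt T$ is $nm\sqrt T$, and our improvement comes from a different bound on the cost of the perturbations. Gaussian widths were used for bandit design in \cite{KJKJ,WKJ}, and our induction on estimated gaps is of the kind used in \cite{AHKLLS}.

For large budgets we use the information ratio of Russo and Van Roy \cite{RV} together with minimax duality, as in \cite{BDKP}. Our lower bound uses the change of measure of \cite{ACFS} and local perturbations like those of \cite{KL}. The idea of hiding many small signals behind one common noise is from \cite{CHK,Ito}. Those constructions do not apply directly, because Blotto rewards are monotone, ties leak information, and the learner's own troops change the noise.

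\subsection{Contributions and Organization}

Theorem~\ref{thm:main} replaces \eqref{eq:LE} by $\tilde O(\sqrt{nB})$, with a smaller running time and no dependence on $c$. Theorem~\ref{thm:large} shows that expected regret $\tilde O((nT)^{2/3})$ is attainable for every budget. Its proof does not give an efficient algorithm. Theorem~\ref{thm:lower} gives a matching lower bound for $n\ge8$.

Section~\ref{sec:model} defines the game and Section~\ref{sec:prelim} describes two existing tools. Section~\ref{sec:main} presents the algorithm and the theorems, and Section~\ref{sec:concl} concludes. The theorems are proved in the appendices.

\medskip\noindent\textbf{Notation:} We write $[k]=\{1,\dots,k\}$, $a_+=\max\{a,0\}$, $|u|=\sum_iu_i$, and $\|\cdot\|$ for the Euclidean norm. A function of allocations is extended to distributions by taking expectations. $\E_t$ is the expectation given everything before round $t$. The letter $C$ and the symbols $O,\Omega$ denote or hide absolute constants. The symbols $\tilde O,\tilde\Theta$ also hide logarithms.

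\section{Problem Formulation}\label{sec:model}

We use the model of \cite{LE}. The positive integers $n,m,B,T$ are known and satisfy $B\le mT$, since further troops could not be used. The battlefields have unknown weights $b_i>0$ with $\sum_ib_i=1$. In round $t$ the learner picks
\[
u_t\in\mathcal S=\{u\in\mathbb Z_+^n:|u|\le m\},
\]
and the adversary independently draws $v_t\in\mathbb Z_+^n$ from a fixed unknown distribution. The adversary has no budget constraint. The learner receives and observes only
\[
r_t(u_t)=\sum_{i=1}^nb_i\score(u_{t,i},v_{t,i}),\qquad \score(j,v)=\one\{j>v\}+\tfrac12\one\{j=v\}.
\]
The mean reward is therefore $r(u)=\sum_if_i(u_i)$, where the $f_i$ are nonnegative and nondecreasing and $\sum_if_i(m)\le1$.

The learner must satisfy $\sum_t|u_t|\le B$. In \cite{LE} an unaffordable action ends the game, which is never better than playing $0$ from then on. Our proofs cover both conventions. The benchmark and the regret are
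\[
\OPT=T\max\{r(y):y\text{ is a distribution on }\mathcal S,\ \E_{y}|u|\le B/T\},\qquad R(T)=\OPT-\sum_{t=1}^Tr_t(u_t).
\]
The minimax regret $R^*$ is the infimum over learners of the supremum of $\E R(T)$ over weights and adversary distributions.

\paragraph{Reduction to $T\le B$.} If $B<T$, a feasible $y$ puts mass at most $B/T$ on nonzero allocations. Thus $y=(B/T)y'+(1-B/T)\delta_0$ with $\E_{y'}|u|\le1$, where $\delta_0$ is the point mass at $0$. Hence $\OPT$ is at most the benchmark for horizon $B$ plus $(T-B)r(0)$. The learner can play the game with horizon $B$ and then play $0$, and the idle rounds add nothing to its expected regret. In particular, $R^*\le\min\{T,B\}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Staged Gaussian Sampling}

StaGS \cite{Gop} runs in stages of doubling length. In each round it maximizes a linear reward estimate plus a Gaussian perturbation. The covariance of the perturbation is updated in every round, but the estimate is updated only between stages. The actions of a stage are thus independent of that stage's reward noise, and the estimation error can be compared with a Gaussian vector. We need the following high-probability form of this comparison, which is proved in Appendix~\ref{ap:conc}.

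\begin{lemma}\label{lem:est}
Fix $x_1,\dots,x_N,\theta\in\mathbb R^d$ and $\Lambda\ge1$ with $\|\theta\|^2\le2\Lambda$. Let $\eta_1,\dots,\eta_N\in[-1,1]$ be independent and centered, and put
\[
V=I+\sum_tx_tx_t^\top,\qquad \hat\theta=V^{-1}\sum_tx_t(\ip{x_t}{\theta}+\eta_t).
\]
Let $\|\zeta\|_*=\sup_{a\in A}|\ip a\zeta|$ for a bounded set $A$. With probability at least $1-e^{-\Lambda}$,
\[
\|\hat\theta-\theta\|_*\le6\sqrt\Lambda\;\E_{\xi\sim\N(0,V^{-1})}\|\xi\|_*.
\]
\end{lemma}

\subsection{Minimax Duality}

The next statement is the minimax theorem for a game in which one player has finitely many pure strategies \cite{Sion}.

\begin{lemma}\label{lem:dual}
Let $\Pi$ be a finite set, $\mathcal E$ any set, and $G:\Pi\times\mathcal E\to\mathbb R$ bounded. Suppose that for every finitely supported distribution of $f\in\mathcal E$, some $\pi\in\Pi$ has $\E_fG(\pi,f)\le a$. Then some distribution of $\pi$ has $\E_\pi G(\pi,f)\le a$ for all $f\in\mathcal E$.
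\end{lemma}

\section{Main Results}\label{sec:main}

We first replace the total budget by a constraint on each round's mixed strategy, and choose coordinates that separate small deployments from large ones. We then give the algorithm and its guarantee, followed by the minimax rate.

\subsection{A Quadratic Surcharge for the Budget Constraint}

For $\delta\in(0,1]$ let $\Lambda=\ln(5nBT/\delta)$. For a real $M\ge1$ put $\bar m=\min\{m,\lfloor M\rfloor\}$ and $B'=(B-M\Lambda)_+$. Let $\Y$ be the convex set of distributions $y$ on $\{u\in\mathcal S:|u|\le\bar m\}$ with
\[
\E_y\big[|u|+|u|^2/M\big]\le B'/T .
\]
The quadratic term pays in advance for fluctuations in spending, so no dual algorithm is needed.

\begin{lemma}\label{lem:budget}
(a) $T\max_{y\in\Y}r(y)\ge\OPT-B/M-\Lambda MT/B$.

(b) If the conditional law of each $u_t$ given the past lies in $\Y$, then $\Pr(\sum_{t\le T}|u_t|>B)\le e^{-\Lambda}$.
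\end{lemma}

\begin{proof}
(a) Draw $u$ from an optimal distribution. Keep it with probability $(B'/B)(1-|u|/M)_+$, and otherwise replace it by $0$. The resulting law is in $\Y$ because $(1-a)_+(1+a)\le1$. A replacement has probability at most $M\Lambda/B+B/(TM)$ and loses at most $1$.

(b) If $B'=0$, only $0$ is played. Otherwise $e^a\le1+a+a^2$ on $[0,1]$ gives $\E_te^{|u_t|/M}\le e^{B'/(TM)}$. Hence $\E\exp(\sum_t|u_t|/M)\le e^{B/M-\Lambda}$, and Markov's inequality applies.
\end{proof}

\subsection{Dyadic Coordinates for Allocations}

Let $d=n\bar m+1$ and $\kappa=\lfloor\log_2\bar m\rfloor+1$. The vector $x(u)\in\{0,1\}^d$ has one constant coordinate, equal to $1$, and one coordinate for each $(i,j)\in[n]\times[\bar m]$. We set $x_{ij}(u)=1$ exactly when $j$ is obtained from $u_i$ by zeroing some number, possibly none, of its least significant binary digits. For example, $u_i=13$ activates $j=13,12,8$. This is the indexing of a Fenwick tree \cite{Fen}.

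Let $\operatorname{low}(j)$ be the largest power of two dividing $j$. Define $\theta_{ij}=f_i(j)-f_i(j-\operatorname{low}(j))$, and let the constant coordinate of $\theta$ be $r(0)$. Then
\begin{equation}\label{eq:linear}
r(u)=\ip{x(u)}\theta,\qquad \|\theta\|^2\le\kappa .
\end{equation}
The identity is a telescoping sum. For the inequality, the intervals $(j-\operatorname{low}(j),j]$ of any one length are disjoint. So the entries of $\theta$, which lie in $[0,1]$, sum to at most $r(0)+\kappa(1-r(0))\le\kappa$.

For $0\le k<\kappa$, \emph{block $k$} consists of the coordinates $(i,j)$ with $2^k\le j<2^{k+1}$. It has at most $n2^k$ coordinates, while at most $|u|/2^k$ battlefields receive $2^k$ or more troops. The product of these two numbers is $n|u|$ for every $k$. This is the source of the rate $\sqrt{nB}$.

\subsection{The Algorithm and Its Regret}

Algorithm~\ref{alg} is stated for $T\le B$. If $B<T$, we run it with horizon $B$ and the original value of $\Lambda$, and then play $0$.

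\begin{algorithm}[h]
\caption{\alg}\label{alg}
\textbf{Input:} $n,m,B,T,\delta$.
\begin{algorithmic}[1]
\State Set $M=\sqrt{B/(n\Lambda^3)}$, $\beta=300\sqrt\Lambda$ and $\hat\theta_0=0$. If $M<1$, play $0$ throughout.
\For{stage $j=0,1,\dots,\lfloor\log_2T\rfloor$}
\State Set $V=I$ and $\mathcal T_j=\{t\le T:2^j\le t<2^{j+1}\}$.
\For{$t\in\mathcal T_j$}
\State Put $V_t=V$ and draw $\xi_t\sim\N(0,V_t^{-1})$.
\State Compute $y_t\in\arg\max_{y\in\Y}\ip{x(y)}{\hat\theta_j+\beta\xi_t}$ and draw $u_t\sim y_t$.
\State If $u_t$ is unaffordable, play $0$ until the end of the game.
\State Otherwise play $u_t$, observe $r_t(u_t)$, and add $x(u_t)x(u_t)^\top$ to $V$.
\EndFor
\State Set $\hat\theta_{j+1}=V^{-1}\sum_{t\in\mathcal T_j}x(u_t)r_t(u_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{unstopped} algorithm omits line 7. The first theorem bounds the amount by which the perturbations inflate the value of the chosen actions. The usual elliptical potential argument would give $\tilde O(d\sqrt T)$ for this quantity. The proof is in Appendix~\ref{ap:width}.

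\begin{theorem}\label{thm:width}
Suppose that $T\le B$ and $M\ge1$, and fix a stage $j$ of the unstopped algorithm. With probability at least $1-e^{-\Lambda}$, either $\sum_{t\in\mathcal T_j}|u_t|>B$ or
\[
\sum_{t\in\mathcal T_j}\E_t\ip{x(u_t)}{\xi_t}\le W:=111\,\Lambda^{3/2}\sqrt{nB}.
\]
\end{theorem}

This leads to our main theorem, which is proved in Appendix~\ref{ap:main}.

\begin{theorem}\label{thm:main}
For all $n,m,B,T$, with probability at least $1-\delta$, the regret of \alg{} satisfies
\[
R(T)=O\Big(\sqrt{nB}\,\ln^3\frac{5nBT}\delta+\sqrt{T\ln\frac{5nBT}\delta}\Big).
\]
With $\delta=1/T$ it satisfies $\E R(T)=O(\sqrt{nB}\ln^3(5nBT))$. The algorithm uses $O(n^2m^2T)$ arithmetic operations and random draws.
\end{theorem}

The second term is the fluctuation of the rewards in idle rounds. It is dominated by the first whenever $nB\ge T$, and also when $c$ is constant as in \cite{LE}, since then $T\le cB$.

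\subsection{The Minimax Rate}

When the budget is very large, monotonicity of the $f_i$ gives a better bound. Rounding deployments to a fixed grid does not prove it: rounding down can lose a battlefield, and rounding up can break the cap. In Appendix~\ref{ap:large} we use a grid of posterior quantiles instead.

\begin{theorem}\label{thm:large}
For all $n,m,B,T$, we have $R^*=O\big((nT)^{2/3}\ln(5nBT)\big)$.
\end{theorem}

Appendix~\ref{ap:lower} shows that there is no further regime. Put
\[
\Psi=\min\{T,\ B,\ \sqrt{nB},\ (nT)^{2/3}\}.
\]

\begin{theorem}\label{thm:lower}
For all $n\ge8$ and all $m,B,T$ with $B\le mT$, we have $R^*=\Omega(\Psi)$.
\end{theorem}

Theorems~\ref{thm:main}--\ref{thm:lower} and the bound $R^*\le\min\{T,B\}$ give the following.

\begin{corollary}
For all $n\ge8$ and $B\le mT$, we have $\Psi/C\le R^*\le C\,\Psi\ln^3(5nBT)$.
\end{corollary}

In particular, \alg{} is optimal up to logarithmic factors whenever $B/T\le(nT)^{1/3}$. For a fixed average budget this covers all sufficiently long horizons.

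\section{Conclusion}\label{sec:concl}

We have determined the minimax regret of the budget-constrained dynamic CBG with at least eight battlefields, up to logarithmic factors. The rate does not depend on the per-round cap, and its $\sqrt{nB}$ branch is attained in polynomial time.

It remains to attain the $(nT)^{2/3}$ branch efficiently, to find the correct logarithmic factors, and to settle the case $n<8$. We also do not know whether an efficient algorithm achieves $\tilde O(\sqrt{nmT})$ against an adaptive adversary when only the cap is imposed.

\appendix

\section{Concentration Inequalities}\label{ap:conc}

We use three standard facts.
\begin{itemize}
\item[(F1)] If $g$ is a standard Gaussian vector and $F$ is $\sigma$-Lipschitz, then $\E e^{s(F(g)-\E F(g))}\le e^{s^2\sigma^2/2}$ for all real $s$ \cite[Theorem 5.5]{BLM}.
\item[(F2)] A sum of $T$ martingale differences in $[-1,1]$ exceeds $\sqrt{2T\Lambda}$ with probability at most $e^{-\Lambda}$ (Azuma--Hoeffding).
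\item[(F3)] For adapted $X_t\in[0,b]$, with probability at least $1-e^{-\Lambda}$ we have $\sum_t\E_tX_t\le2\sum_tX_t+2b\Lambda$. This follows from Markov's inequality and $\E_te^{-X_t/b}\le1-\E_tX_t/(2b)\le e^{-\E_tX_t/(2b)}$.
\end{itemize}
We also use the following observation. If $\Sigma\preceq\Sigma'$, a convex function has no larger mean under $\N(0,\Sigma)$ than under $\N(0,\Sigma')$. To see this, add an independent $\N(0,\Sigma'-\Sigma)$ vector and apply Jensen's inequality.

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $\mu=\E\|\xi\|_*$, $\sigma=\sup_{a\in A}(a^\top V^{-1}a)^{1/2}$ and $\alpha=\sqrt{\pi/2}$. Since $\E|\ip a\xi|=(a^\top V^{-1}a)^{1/2}/\alpha$, we have $\sigma\le\alpha\mu$. Write $\hat\theta-\theta=\zeta-V^{-1}\theta$ with $\zeta=V^{-1}\sum_tx_t\eta_t$. By Cauchy--Schwarz and $V\succeq I$, we have $\|V^{-1}\theta\|_*\le\sigma\|\theta\|\le\sigma\sqrt{2\Lambda}$.

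The mean of a convex function of $\eta_t$ does not decrease when $\eta_t$ is replaced by a uniform sign. Nor does it decrease when the sign is replaced by $\alpha g_t$ with $g_t\sim\N(0,1)$, because $\E[\alpha g_t\mid\operatorname{sign}g_t]=\operatorname{sign}g_t$. Make these replacements one index at a time. The covariance of $V^{-1}\sum_tx_tg_t$ is at most $V^{-1}$. So for $s>0$, (F1) gives
\[
\E e^{s\|\zeta\|_*}\le\E e^{s\alpha\|\xi\|_*}\le e^{s\alpha\mu+s^2\alpha^2\sigma^2/2}.
\]
Thus $\|\zeta\|_*\le\alpha(\mu+\sigma\sqrt{2\Lambda})$ with probability at least $1-e^{-\Lambda}$. The lemma follows from $\alpha+\sqrt2\alpha^2+\sqrt2\alpha<6$.
\end{proof}

\section{Proof of Theorem \ref{thm:width}}\label{ap:width}

We use throughout that $\kappa\le2\Lambda$, $\ln(1+T)\le\Lambda$ and $n\bar m^2\Lambda^3\le B$. Sums over $t$ run over the fixed stage.

Order the coordinates as block $\kappa-1$, block $\kappa-2$, \dots, block $0$, with the constant coordinate \emph{last}. Let $V_t=L_tL_t^\top$ be the Cholesky factorization in this order, with $L_t$ lower triangular. Put $z_t(u)=L_t^{-1}x(u)$. Denote its block $k$ by $z_t^k(u)$ and its last coordinate by $z_t^\circ(u)$. Define
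\[
D_t(u)=z_t^\circ(u)^2+\sum_k2^{-k}\|z_t^k(u)\|^2,\qquad \omega_t(u)=4\sqrt{\Lambda(1+|u|)D_t(u)} .
\]
The \emph{$k$-pattern} of $u$ is the set $\{(i,u_i):u_i\ge2^k\}$. Its size $N_k(u)$ satisfies
\[
N_k(u)\le\bar m2^{-k},\qquad \sum_k2^kN_k(u)\le2|u|.
\]
Because $L_t^{-1}$ is lower triangular, $z_t^k(u)$ depends on $u$ only through its $k$-pattern, and it vanishes when that pattern is empty.

\begin{lemma}\label{lem:chain}
For every $t$, we have $\E_t\ip{x(u_t)}{\xi_t}\le\E_t\omega_t(u_t)+1/T$.
\end{lemma}

\begin{proof}
Condition on the past and drop the subscript of $z_t$. The vector $g=L_t^\top\xi_t$ is standard Gaussian, and
\[
\ip{x(u)}{\xi_t}=z^\circ(u)g^\circ+\sum_k\ip{z^k(u)}{g^k}.
\]
Also $\|z(u)\|\le\|x(u)\|\le\sqrt d$. Define
\[
\Gamma=\sqrt d\,\big(|g^\circ|-\sqrt{8\Lambda}\big)_++\sum_k\sum_P\Big(\ip{z^k(P)}{g^k}-\|z^k(P)\|\sqrt{8\Lambda|P|}\Big)_+,
\]
where $P$ ranges over the nonempty $k$-patterns. For all $u$ simultaneously, Cauchy--Schwarz gives
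\begin{align*}
\ip{x(u)}{\xi_t}&\le\Gamma+\sqrt{8\Lambda}\Big(|z^\circ(u)|+\sum_k\|z^k(u)\|\sqrt{N_k(u)}\Big)\\
&\le\Gamma+\sqrt{8\Lambda(1+2|u|)D_t(u)}\le\Gamma+\omega_t(u).
\end{align*}
There are at most $(n\bar m)^N\le e^{N\Lambda}$ patterns of size $N$. A standard normal $G$ satisfies $\E(G-a)_+\le e^{-a^2/2}$ for $a\ge0$. Since $\kappa+1\le d\le2nB$,
\[
\E_t\Gamma\le\sqrt d\Big(2e^{-4\Lambda}+\kappa\sum_{N\ge1}e^{-3N\Lambda}\Big)\le2d^2e^{-3\Lambda}\le e^{-\Lambda}\le1/T.\qedhere
\]
\end{proof}

The next lemma rests on a blockwise form of the elliptical potential lemma (see \cite{APS} for the usual form).

\begin{lemma}\label{lem:pot}
If $\sum_t|u_t|\le B$, then $\sum_t\omega_t(u_t)\le45\Lambda^{3/2}\sqrt{nB}$.
\end{lemma}

\begin{proof}
Write $z_t=z_t(u_t)$, and let $a_{t,q}$ be the sum of the squares of its first $q$ coordinates. Let $\det_q$ denote the leading principal minor of order $q$, with $\det_0=1$. The update in round $t$ replaces $V_t$ by $L_t(I+z_tz_t^\top)L_t^\top$. Since $L_t$ is lower triangular, this multiplies $\det_q$ by $1+a_{t,q}$.

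Let $0\le p<q\le d$, and let $V=LL^\top$ be the matrix at the end of the stage. The ratio $\det_q/\det_p$ starts at $1$ and ends at
\[
\prod_{p<i\le q}L_{ii}^2\le\prod_{p<i\le q}V_{ii}\le(1+T)^{q-p}.
\]
Using $1-1/s\le\ln s$, we obtain
\begin{equation}\label{eq:block}
\sum_t\frac{a_{t,q}-a_{t,p}}{1+a_{t,q}}\le\sum_t\ln\frac{1+a_{t,q}}{1+a_{t,p}}\le(q-p)\Lambda .
\end{equation}
Apply \eqref{eq:block} to each block and to the last coordinate. Block $k$ has at most $n2^k$ coordinates, so
\begin{equation}\label{eq:potA}
\sum_t\frac{D_t(u_t)}{1+\|z_t\|^2}\le(n\kappa+1)\Lambda\le3n\Lambda^2 .
\end{equation}

To control the denominators we use \eqref{eq:block} again. Suppose block $k$ ends at coordinate $q$. Let $x'$ consist of the first $q$ coordinates of $x(u_t)$, and let $V'\succeq I$ be the leading $q\times q$ submatrix of $V_t$. Then
\[
a_{t,q}=x'^\top V'^{-1}x'\le\|x'\|^2\le\kappa N_k(u_t).
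\]
As $2^k\le\bar m$, this gives $1+a_{t,q}\le2\kappa\bar m2^{-k}$. By \eqref{eq:block}, $\sum_t\|z_t^k\|^2\le2\kappa n\bar m\Lambda$. Likewise $1+a_{t,d}\le2+\kappa\bar m$ gives $\sum_t(z_t^\circ)^2\le3\kappa\bar m\Lambda$. Hence $\sum_t\|z_t\|^2\le5\kappa^2n\bar m\Lambda\le20n\bar m\Lambda^3$, and
\begin{equation}\label{eq:potB}
\sum_t(1+|u_t|)(1+\|z_t\|^2)\le T+B+40n\bar m^2\Lambda^3\le42B .
\end{equation}
By Cauchy--Schwarz, \eqref{eq:potA} and \eqref{eq:potB}, the sum in the lemma is at most $4\sqrt{\Lambda\cdot3n\Lambda^2\cdot42B}\le45\Lambda^{3/2}\sqrt{nB}$.
\end{proof}

To finish the proof of the theorem, note that $D_t(u)\le\|x(u)\|^2\le3\Lambda\bar m$, so $\omega_t(u)\le10\Lambda\bar m$. Apply (F3) to $\omega_t(u_t)$. On the resulting event, if the stage uses at most $B$ troops, Lemmas~\ref{lem:chain} and~\ref{lem:pot} give
\[
\sum_t\E_t\ip{x(u_t)}{\xi_t}\le90\Lambda^{3/2}\sqrt{nB}+20\Lambda^2\bar m+1\le W,
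\]
because $\Lambda^2\bar m\le\sqrt{\Lambda B}$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}

First let $T\le B$. If $M<1$, then $R(T)\le T\le B\le\Lambda^{3/2}\sqrt{nB}$. So let $M\ge1$, and consider the unstopped algorithm. We work on the event that it uses at most $B$ troops and that the conclusion of Theorem~\ref{thm:width} holds in every stage. On this event it coincides with Algorithm~\ref{alg}.

Let $y^*$ and $\hat y_j$ maximize $\ip{x(y)}\theta$ and $\ip{x(y)}{\hat\theta_j}$ over $\Y$, respectively. Put
\[
\Delta(y)=\ip{x(y^*)-x(y)}\theta,\qquad\hat\Delta_j(y)=\ip{x(\hat y_j)-x(y)}{\hat\theta_j},\qquad\varepsilon_j=\beta W/2^j .
\]

\paragraph{Step 1: the potential.} Define
\[
Z_j(\xi)=\max_{y\in\Y}\big\{\beta\ip{x(y)-x(\hat y_j)}\xi-\hat\Delta_j(y)\big\},\qquad\Phi_j(V)=\E_{\xi\sim\N(0,V^{-1})}Z_j(\xi).
\]
The function $Z_j$ is convex and nonnegative. So $\Phi_j$ is nonnegative and does not increase as $V$ grows. For $t\in\mathcal T_j$, the maximum in $Z_j(\xi_t)$ is attained at $y_t$. Since $\E_t\xi_t=0$ and $u_t\sim y_t$,
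\[
\Phi_j(V_t)+\E_t\hat\Delta_j(y_t)=\beta\,\E_t\ip{x(u_t)}{\xi_t}.
\]
Let $\bar V_j$ be the matrix at the end of stage $j$. Summing over the stage and using Theorem~\ref{thm:width}, we get
\begin{equation}\label{eq:stage}
\sum_{t\in\mathcal T_j}\E_t\hat\Delta_j(y_t)\le\beta W,\qquad\text{and}\qquad\Phi_j(\bar V_j)\le\varepsilon_j\ \text{ if }|\mathcal T_j|=2^j .
\end{equation}

\paragraph{Step 2: the next estimate.} Consider the seminorm
\[
\|\zeta\|_j=\max_{y\in\Y}\frac{|\ip{x(y)-x(\hat y_j)}\zeta|}{\hat\Delta_j(y)+\varepsilon_j}.
\]
The definition of $Z_j$ gives $\beta\|\xi\|_j\le1+(Z_j(\xi)+Z_j(-\xi))/\varepsilon_j$. Hence $\Phi_j(\bar V_j)\le\varepsilon_j$ implies $\E\|\xi\|_j\le3/\beta$ for $\xi\sim\N(0,\bar V_j^{-1})$.

Condition only on the earlier stages and on the allocations of stage $j$. This fixes the seminorm and the value $\Phi_j(\bar V_j)$. The allocations do not depend on the adversary's draws in stage $j$, so the errors $r_t(u_t)-r(u_t)$ remain independent and centered. By \eqref{eq:linear} and Lemma~\ref{lem:est}, outside an event of probability at most $e^{-\Lambda}$,
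\begin{equation}\label{eq:acc}
\Phi_j(\bar V_j)\le\varepsilon_j\quad\Longrightarrow\quad\|\hat\theta_{j+1}-\theta\|_j\le18\sqrt\Lambda/\beta\le1/16 .
\end{equation}
From now on we also assume \eqref{eq:acc} for every stage.

\paragraph{Step 3: true and estimated gaps.} We claim that in every stage and for all $y\in\Y$,
\begin{equation}\label{eq:gaps}
\Delta(y)\le2\hat\Delta_j(y)+\varepsilon_j,\qquad\hat\Delta_j(y)\le2\Delta(y)+\varepsilon_j .
\end{equation}
This holds for $j=0$, since $\hat\Delta_0=0$ and $\Delta\le1\le\varepsilon_0$. Suppose it holds for a stage $j$ that is not the last. By \eqref{eq:stage} and \eqref{eq:acc}, for all $y,y'\in\Y$,
\[
|\ip{x(y)-x(y')}{\hat\theta_{j+1}-\theta}|\le\frac{\hat\Delta_j(y)+\hat\Delta_j(y')+2\varepsilon_j}{16}\le\frac{\Delta(y)+\Delta(y')}8+\frac{\varepsilon_{j+1}}2 .
\]
Taking $y'=y^*$ gives $\frac78\Delta(y)\le\hat\Delta_{j+1}(y)+\varepsilon_{j+1}/2$. Taking $y'=\hat y_{j+1}$ gives $\hat\Delta_{j+1}(y)\le\frac98\Delta(y)-\frac78\Delta(y')+\varepsilon_{j+1}/2$. These imply \eqref{eq:gaps} for $j+1$.

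\paragraph{Step 4: the regret.} By \eqref{eq:stage} and \eqref{eq:gaps}, every stage has $\sum_{t\in\mathcal T_j}\E_t\Delta(y_t)\le3\beta W$. Moreover $\E_tr_t(u_t)=r(y^*)-\E_t\Delta(y_t)$. Lemma~\ref{lem:budget}(a) and (F2) now give
\[
R(T)\le\frac BM+\Lambda M+3\beta W(1+\log_2T)+\sqrt{2T\Lambda}=O(\Lambda^3\sqrt{nB}).
\]
If $B<T$, the idle rounds add a centered sum, which is at most $\sqrt{2T\Lambda}$ by (F2).

We have excluded two events per stage, one event from Lemma~\ref{lem:budget}(b), and at most two from (F2). Their total probability is at most $(2T+3)e^{-\Lambda}\le\delta$. For the expected regret, the idle rounds contribute nothing and the excluded events contribute at most $\delta T$.

\paragraph{Step 5: the running time.} Updating a Cholesky factor of $V$ and drawing $\xi_t$ take $O(d^2)$ operations, as does computing a new estimate. The objective in line 6 is a sum over battlefields. The knapsack dynamic program therefore finds, in $O(n\bar m^2)$ operations, the best allocation of each total $0,\dots,\bar m$. The constraint defining $\Y$ depends only on the total. What remains is a linear program over a simplex with one further constraint. It has an optimal solution supported on at most two totals, which can be found in $O(\bar m^2)$ operations. So each round costs $O(n^2\bar m^2)$. \qed

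\section{Proof of Theorem \ref{thm:large}}\label{ap:large}

We may assume $T\le B$. We may also assume $T\ge n^2$, since otherwise $(nT)^{2/3}\ge T$. Take $\Lambda=\ln(5nBT)$ and $M=B/\sqrt T$ in Lemma~\ref{lem:budget}.

The learner replaces each observed reward by a random bit $O_t$ with that mean. Given the past and $u_t$, this bit has mean $r(u_t)$. There are finitely many deterministic policies that see only these bits and respect the budget. By Lemma~\ref{lem:dual}, it suffices to bound the Bayesian regret under an arbitrary finitely supported prior on $f=(f_i)$. We may use a randomized policy for this, since it is a mixture of deterministic ones.

Given $f$, draw $u^*$ once from a maximizer of $r$ over $\Y$. The learner does not see $u^*$. Its posterior law is a mixture of members of $\Y$, so it lies in $\Y$. Its entropy is at most $n\ln(B+1)\le n\Lambda$.

\paragraph{The policy.} Let $Q=\lceil(T/n^2)^{1/3}\rceil$. Split $(0,1]$ into $Q$ equal intervals, and then halve the rightmost interval $\lceil\log_2n\rceil$ times. This gives consecutive intervals $I_1,\dots,I_J$ with $J=Q+\lceil\log_2n\rceil$, whose lengths satisfy
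\[
p_k\le1/Q,\qquad p_k\le2p_{k+1},\qquad p_J\le1/(nQ).
\]
Fix a round $t$. Until the last paragraph, everything is conditional on the learner's history.

Let $q_i$ be the quantile function of $u_i^*$. Using fresh randomness, draw $U_i$ uniformly from $(\Pr(u_i^*<j),\Pr(u_i^*\le j)]$ when $u_i^*=j$. Then $U_i$ is uniform on $(0,1]$ and $u_i^*=q_i(U_i)$. Let $\alpha_i$ be the index of the interval containing $U_i$, so that $\Pr(\alpha_i=k)=p_k$. Put $q_{i,k}=\min_{I_k}q_i$ and $q_{i,0}=0$. Then $q_{i,\alpha_i}\le u_i^*$, and $u_i^*\le q_{i,\alpha_i+1}$ if $\alpha_i<J$.

The learner draws an independent copy $\alpha'$ of the vector $\alpha$. Independently, it takes $e=0$ with probability $1/2$, and otherwise takes $e$ uniform on $\{0,1\}^n$. It plays
\[
u_{t,i}=q_{i,\alpha_i'-e_i}.
\]
This allocation can be coupled to lie coordinatewise below a posterior sample of $u^*$. Hence its law is in $\Y$.

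\paragraph{The regret in one round.} Put $F_i(k)=f_i(q_{i,k})$, $\bar F_i=\E F_i$ and $G_i^\alpha=\E[F_i\mid\alpha]-\bar F_i$. For a function $F$ on $\{0,\dots,J\}$, write $\partial F(k)=F(k)-F(k-1)$ for $k\in[J]$ and $\partial F(J+1)=0$. Monotonicity gives
\begin{align*}
\E r(u^*)&\le np_J+\E\sum_i\big[F_i(\alpha_i)+\partial F_i(\alpha_i+1)\big],\\
\E r(u_t)&\ge\E\sum_i\big[\bar F_i(\alpha_i)-\partial\bar F_i(\alpha_i)\big].
\end{align*}
The numbers $\partial\bar F_i(k)$ are nonnegative, and their sum over $i$ and $k$ is at most $1$. So $\E\sum_i\partial\bar F_i(\alpha_i)$ and $\E\sum_i\partial\bar F_i(\alpha_i+1)$ are each at most $1/Q$. Therefore
\begin{equation}\label{eq:oneround}
\E[r(u^*)-r(u_t)]\le\frac3Q+\E\sum_iG_i^\alpha(\alpha_i)+\E\sum_i\partial G_i^\alpha(\alpha_i+1).
\end{equation}
Define
\[
A_1=\E\Big(\sum_iG_i^\alpha(\alpha_i')\Big)^2,\qquad A_2=\E\sum_i\sum_{k=1}^Jp_k\big(\partial G_i^\alpha(k)\big)^2 .
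\]
Let $\chi\in\{0,1\}^{nJ}$ be the indicator of $\{(i,\alpha_i):i\in[n]\}$, let $\Sigma=\E\chi\chi^\top$, and let $\Sigma^+$ be its pseudoinverse. Regard $G^\alpha$ as a vector indexed by $[n]\times[J]$. Then $A_1=\E[(G^\alpha)^\top\Sigma G^\alpha]$ and $\E[\chi^\top\Sigma^+\chi]\le nJ$. Since $\chi$ lies in the range of $\Sigma$, Cauchy--Schwarz bounds the middle term of \eqref{eq:oneround} by $\sqrt{nJA_1}$. It bounds the last term by
\[
\Big(A_2\sum_i\sum_{k<J}p_k/p_{k+1}\Big)^{1/2}\le\sqrt{2nJA_2}.
\]

\paragraph{The information in one round.} Let $\mathcal I_t$ be the mutual information between $u^*$ and $(\alpha',e,O_t)$. The vector $\alpha$ is a randomized function of $u^*$, and $(\alpha',e)$ is independent of $(f,u^*,\alpha)$. Data processing and Pinsker's inequality give
\[
\mathcal I_t\ge2\,\E\Big(\sum_iG_i^\alpha(\alpha_i'-e_i)\Big)^2\ge A_1+A_2/4 .
\]
For the last step, the branch $e=0$ contributes $A_1$. On the other branch we bound the second moment below by the variance over $e$. Substituting into \eqref{eq:oneround},
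\[
\E[r(u^*)-r(u_t)]\le3/Q+\sqrt{nJ}\big(\sqrt{A_1}+\sqrt8\sqrt{A_2/4}\big)\le3/Q+3\sqrt{nJ\mathcal I_t}.
\]

\paragraph{Summation.} By the chain rule, $\sum_t\E\mathcal I_t$ is at most the entropy of $u^*$. By Lemma~\ref{lem:budget}(b), stopping the policy before it overspends costs at most $Te^{-\Lambda}\le1$ in expectation. Together with Lemma~\ref{lem:budget}(a), this bounds the Bayesian regret by
\[
1+(1+\Lambda)\sqrt T+3T/Q+3n\sqrt{JT\Lambda}.
\]
Since $J=O(Q\Lambda)$ and $Q\le2(T/n^2)^{1/3}$, this is $O(\Lambda(nT)^{2/3})$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{ap:lower}

Put $\rho=B/T$, $\ell=\lfloor n/8\rfloor\ge n/16$ and $w=1/(32n)$. Note that $\lceil\rho\rceil\le m$. A battlefield is \emph{closed} in a round if $v_i=m+1$, so that it pays nothing. We use four kinds of battlefields.
\begin{itemize}
\item There are $3\ell$ \emph{coins} of weight $2w$. Each independently has $v_i=0$ or is closed, with equal probability.
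\item There are $\ell$ \emph{crowd} battlefields of weight $4w$. With $\ell'=\lfloor\ell/2\rfloor$, draw $Z\in\{0,\dots,\ell'\}$ with $\Pr(Z=z)$ proportional to $\min\{z+1,\ell'+1-z\}^2$. A uniformly random set $\mathcal A$ of $Z$ crowd battlefields has $v_i=0$, and the others are closed.
\item There are $3\ell$ \emph{targets}, specified below.
\item There is one \emph{sink}, whose weight makes the total equal to $1$.
\end{itemize}
Any remaining battlefields have weight $w$ and are always closed. The coins, the crowd, the individual targets and the sink are independent.

We call the coins and the crowd the \emph{noise battlefields}. Since $\E Z\le\ell/4$, the first troop on a noise battlefield raises the mean reward by at most $w/2$. Further troops there gain nothing.

\subsection{The Noise Hides Small Changes}

Fix any allocation. Let $wX$ be the reward from the noise battlefields, and let $\nu_a$ be the law of $X+a$. Write $H(P,Q)^2=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ for the squared Hellinger distance, and apply $H$ to random variables through their laws. Recall that $H$ is a metric, that $H^2$ is jointly convex and obeys data processing, and that both $H^2$ and the Kullback--Leibler divergence are at most $\chi^2$.

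\begin{lemma}\label{lem:noise}
For every allocation, (i) $\nu_0\le8(\nu_{-2}+\nu_2)$ pointwise, and (ii) $H(\nu_0,\nu_2)\le C/n$.
\end{lemma}

\begin{proof}
When $v_i=0$, noise battlefield $i$ adds to $X$ an amount $\tau_i$ determined by the allocation. For coins $\tau_i\in\{1,2\}$, and for the crowd $\tau_i\in\{2,4\}$.

(i) The contribution of three coins has support $\{0,2,4,6\}$ or $\{0,1,\dots,s\}$ with $3\le s\le5$. Every atom has mass at least $1/8$ and has another atom at distance $2$. So its law satisfies (i), and convolution preserves the inequality.

(ii) We first show that if $G\sim\operatorname{Bin}(\ell,1/2)$ and $Y$ is an independent integer variable in $[-2,2]$, then
\begin{equation}\label{eq:binom}
H(G,G+Y)^2\le C\big((\E Y)^2/\ell+1/\ell^2\big).
\end{equation}
Take four signs of which $2+Y$ are positive, add $\ell$ independent uniform signs, and permute all $\ell+4$ signs uniformly at random. The product of any $j$ specified signs has mean $0$ if $j>4$. For $1\le j\le4$ it has mean $\gamma_j\binom4j/\binom{\ell+4}j$, where $|\gamma_j|\le1$ and $\gamma_1=\E Y/2$. By Parseval's identity, the $\chi^2$ divergence of this vector from the uniform law is
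\[
\sum_{j=1}^4\gamma_j^2\binom4j^2\Big/\binom{\ell+4}j\le C\big((\E Y)^2/\ell+1/\ell^2\big).
\]
Counting positive signs gives the same bound for $H(G+Y+2,\operatorname{Bin}(\ell+4,1/2))^2$. Applying this to $Y$ and to $0$, and using the triangle inequality, proves \eqref{eq:binom}.

Let $\bar\tau\in[2,4]$ be the average of $\tau_i$ over the crowd. With probability $2/\bar\tau$, add a uniformly random new crowd battlefield to $\mathcal A$. Let $X'$ be the resulting value of $X$. The new set is still uniform given its size, and the law of its size is a mixture of those of $Z$ and $Z+1$. Hence
\[
H(X,X')^2\le H(Z,Z+1)^2\le\frac{\ell'+2}{\sum_{z=0}^{\ell'}\min\{z+1,\ell'+1-z\}^2}\le\frac C{\ell^2}.
\]

Now write $X'=X+2+Y'$ with $Y'\in\{-2,0,2\}$. Then $\E[Y'\mid\mathcal A]=(2/\bar\tau)(\tilde\tau-\bar\tau)$, where $\tilde\tau$ is the average of $\tau_i$ over the crowd outside $\mathcal A$. Given $Z$, this is the mean of at least $\ell/2$ draws without replacement from a population of variance at most $1$. So $\E[\E[Y'\mid\mathcal A]^2]\le2/\ell$.

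Some $\ell$ coins share a common value $\tau\in\{1,2\}$, and together they contribute $\tau G$ with $G\sim\operatorname{Bin}(\ell,1/2)$. Condition on $\mathcal A$ and on the other coins, and apply \eqref{eq:binom} with $Y=Y'/\tau$. Averaging, by convexity, gives $H(X+2,X')^2\le C/\ell^2$. The triangle inequality proves (ii).
\end{proof}

Consider two instances in which only one target's contribution to the reward differs. At a given allocation $u$, suppose this contribution divided by $w$ has laws $P$ and $Q$ on the even integers in the two instances. Call $a$ \emph{covered} if $Q(a)\ge1/8$ or $\min\{Q(a-2),Q(a+2)\}\ge1/8$.

\begin{lemma}\label{lem:kl}
Suppose that $Q-P=\sum_j\gamma_j(\delta_{a_j'}-\delta_{a_j})$, where $\gamma_j\ge0$, $a_j'\ge a_j$, and all $a_j,a_j'$ are covered. Let $r$ and $r'$ be the mean rewards in the two instances. Then the Kullback--Leibler divergence of the first reward law at $u$ from the second is at most $C_0(r'(u)-r(u))^2$, for an absolute constant $C_0$.
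\end{lemma}

\begin{proof}
By data processing it suffices to compare $P*\nu_0$ with $Q*\nu_0$. By Lemma~\ref{lem:noise}(i), $Q*\nu_0\ge\nu_a/64$ for every covered $a$. So for covered $a$ and $a'$,
\[
\sum_x\frac{(\nu_a(x)-\nu_{a'}(x))^2}{(Q*\nu_0)(x)}\le256\,H(\nu_a,\nu_{a'})^2\le\frac{C(a-a')^2}{n^2},
\]
by Lemma~\ref{lem:noise}(ii) and the triangle inequality. Minkowski's inequality now gives
\[
\chi^2(P*\nu_0\,\|\,Q*\nu_0)^{1/2}\le\frac Cn\sum_j\gamma_j(a_j'-a_j).
\]
Finally, $r'(u)-r(u)=w\sum_j\gamma_j(a_j'-a_j)$ and $w=1/(32n)$.
\end{proof}

Suppose that the lemma applies at every $u$, and that $r'-r=\epsilon\psi$ with $0\le\psi\le1$. Suppose also that $N=\sum_t\psi(u_t)$ never exceeds $T_0$. By the chain rule, the divergence between the two laws of the whole play is at most $C_0\epsilon^2\E N$. Pinsker's inequality then gives, for every learner,
\begin{equation}\label{eq:change}
\E'N\le\E N+T_0\,\epsilon\sqrt{C_0\E N},
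\end{equation}
where $\E$ and $\E'$ refer to the first and the second instance.

\subsection{Few Troops per Round: $\rho\le8\ell$}

The sink is always closed. A target is \emph{open} in a round if $v_i$ is uniform on $\{1,3,5,7\}$, and otherwise it is closed. The mean score of $j$ troops on an open target is $\psi(j)=\min\{j,8\}/8$. Put
\[
s=\lceil\rho/8\rceil\le\ell,\qquad\epsilon_0=\min\Big\{\frac1{16s},\ \frac18\sqrt{\frac\ell{C_0B}}\Big\}.
\]
For a set $A$ of at most $s$ targets, define instance $A$ as follows.
\begin{itemize}
\item If $\epsilon_0\le2w$, let $\epsilon=\epsilon_0$. All targets have weight $8w$. Those in $A$ are open with probability $1/2+\epsilon/(8w)\le3/4$, and the others with probability $1/2$. Put $g=w/2+\epsilon/8$.
\item If $\epsilon_0>2w$, let $\epsilon=8w\lceil\epsilon_0/(8w)\rceil\in[\epsilon_0,4\epsilon_0]$. Targets in $A$ have weight $2\epsilon$ and are open with probability $1/2$. The others have weight $8w$ and are always closed. Put $g=\epsilon/8$.
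\end{itemize}
The weights other than the sink's sum to at most $1/4+2s\epsilon\le3/4$, so these instances are valid.

Adding a target $i$ to $A$ raises the mean reward by $\epsilon\psi(u_i)$. It moves mass from $0$ to larger values of that target's contribution. In the new instance, every attainable value has probability at least $1/8$. So \eqref{eq:change} applies to $N_i=\sum_t\psi(u_{t,i})$ with $T_0=\min\{T,B/8\}$. Note that $\sum_iN_i\le B/8$. Also $sT_0\le B/4$, because either $s=1$ or $s\le\rho/4$.

Let $|A|=s$. Each of the first eight troops on a target in $A$ gains exactly $g$. Every other troop gains at most $w/2\le g-\epsilon/16$. The benchmark can, with probability $\rho/\lceil\rho\rceil$, place $\lceil\rho\rceil\le\min\{m,8s\}$ troops on $A$, at most eight per target, and otherwise play $0$. Thus $\OPT\ge Tr(0)+gB$, and
\begin{equation}\label{eq:sparse}
\E_AR(T)\ge\frac\epsilon{16}\Big(B-8\sum_{i\in A}\E_AN_i\Big).
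\end{equation}

Generate a uniform $s$-set as $A=A'\cup\{i\}$, where $A'$ is a uniform $(s-1)$-set and $i$ is uniform among the at least $2\ell$ other targets. Given $A'$, the average of $\E_{A'}N_i$ over $i$ is at most $B/(16\ell)$. Given $A$, the index $i$ is uniform in $A$. By \eqref{eq:change} and concavity, the average of $\sum_{i\in A}\E_AN_i$ over $A$ is at most
\[
s\Big(\frac B{16\ell}+T_0\,\epsilon\sqrt{\frac{C_0B}{16\ell}}\Big)\le\frac B{16}+\frac B{32}.
\]
By \eqref{eq:sparse}, some instance has expected regret at least $\epsilon B/64=\Omega(\min\{B/s,\sqrt{nB}\})$. Since $B/s\ge4T_0$, this is $\Omega(\Psi)$.

\subsection{Many Troops per Round: $\rho>8\ell$}

All targets have weight $4w$. Only $\ell$ of them are active, and the rest are always closed. Put
\[
D=\Big\lfloor\frac\rho{2\ell}\Big\rfloor\ge4,\qquad K=\max\Big\{2,\big\lfloor\min\{D/2,(T/n^2)^{1/3}\}\big\rfloor\Big\},\qquad h=\lfloor D/K\rfloor\ge2,
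\]
\[
\lambda=\frac w{Kh},\qquad\epsilon=\min\Big\{\frac wK,\ \frac14\sqrt{\frac K{C_0T}}\Big\}.
\]
Since $Kh\ge D/2\ge\rho/(8\ell)$, we have $\lambda\le1/(32\rho)$.

The sink has weight $b\ge3/4$. On it, the adversary plays each of $1,3,\dots,2\lceil\rho\rceil-1$ with probability $2\lambda/b$, and otherwise closes it. These probabilities sum to less than $1$. The sink's mean reward for $j$ troops is $\lambda\min\{j,2\lceil\rho\rceil\}$.

An active target of \emph{type $0$} has $v_i=0$ with probability $1/4$, has $v_i=ah-1$ with probability $1/(4K)$ for each $a\in[K+1]$, and is otherwise closed. It is closed with probability at least $3/8$. Because $h\ge2$, its mean reward for $j$ troops is at most $w+\lambda j$, with equality at $j=h,2h,\dots,Kh$.

For $a\in[K]$, \emph{type $a$} is obtained from type $0$ by moving probability $\epsilon/(4w)\le1/(4K)$ from $(a+1)h-1$ to $ah-1$. This raises the mean reward by $\epsilon\psi_a(j)$, where
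\[
\psi_a(j)=\score(j,ah-1)-\score(j,(a+1)h-1).
\]
We have $\psi_a\ge0$, $\psi_a(ah)=1$ and $\sum_a\psi_a\le1$. For $j=0$ the law of the target's contribution does not change. For $j\ge1$, winning and losing each have probability at least $1/4$, so the values $0,2,4$ are all covered. Hence \eqref{eq:change} applies to $N_{i,a}=\sum_t\psi_a(u_{t,i})$ with $T_0=T$.

Give the active targets types $\mathbf a=(a_1,\dots,a_\ell)\in[K]^\ell$. Let $\mu$ be the maximum, over allocations to the noise battlefields, of their mean reward minus $\lambda$ times the number of troops used. Every allocation satisfies
\[
r(u)\le\mu+\ell w+\lambda|u|+\epsilon\sum_{i=1}^\ell\psi_{a_i}(u_i).
\]
The maximum $\mu$ is attained with at most $4\ell\le\rho/2$ troops. The benchmark can use that allocation and put $a_ih$ troops on target $i$, which takes at most $\ell D\le\rho/2$ more. It can then fill the sink so that the total is $\lfloor\rho\rfloor$ or $\lceil\rho\rceil$, with mean $\rho$. Thus $\OPT\ge T(\mu+\ell w+\lambda\rho+\epsilon\ell)$. Since the learner uses at most $B$ troops,
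\[
\E_{\mathbf a}R(T)\ge\epsilon\sum_{i=1}^\ell\big(T-\E_{\mathbf a}N_{i,a_i}\big).
\]

Fix $i$ and the other types, and compare with the instance in which target $i$ has type $0$. We have $\sum_aN_{i,a}\le T$. By \eqref{eq:change} and concavity, the average of $\E_{\mathbf a}N_{i,a_i}$ over $a_i\in[K]$ is at most
\[
T/K+T\epsilon\sqrt{C_0T/K}\le3T/4 .
\]
Hence some instance has expected regret at least $\epsilon\ell T/4=\Omega(\min\{T/K,n\sqrt{KT}\})$.

Finally, $K\le\max\{2,(T/n^2)^{1/3}\}$ gives $T/K\ge\min\{T/2,(nT)^{2/3}\}$. Also $K\ge\frac12\min\{\rho/n,(T/n^2)^{1/3}\}$ gives $n\sqrt{KT}=\Omega(\min\{\sqrt{nB},(nT)^{2/3}\})$. The expected regret is therefore $\Omega(\Psi)$. \qed

\end{document}
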